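# Dimension independent error estimates and their limits for domain decomposition and balanced truncation in PDE constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Antil, Heinkenschloss, Hoppe and Sorensen bound the error of their reduced optimization problems by the sum of all neglected Hankel singular values. We determine how far this sum can be replaced by the truncation threshold $\sigma$. For a system with zero initial data, coercivity constant one and condition number at most $K$, the error of balanced truncation on $(0,T)$ is at most $c\sigma\sqrt{\ell(\ell+\log^+T)}$. Here $c$ is an absolute constant, and $\ell$ is $\log K$ plus a term doubly logarithmic in the relative threshold. The numbers of states, inputs and outputs do not enter. The order $\sigma\sqrt{\log K\,\log(KT)}$ is attained for all large $K$ and all $T\ge1$. For bounded data, a sufficiently small threshold and under a convexity condition, we obtain an a priori estimate for the optimal parameters whose dependence on $T$ is sharp. Finally, for every tolerance $\sigma\le1/2$ we construct a symmetric, uniformly well conditioned problem with one interface unknown whose reduced state equation is unstable.

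**Keywords** Optimal control · Domain decomposition · Balanced truncation · Hankel singular values · Lower bounds

## 1 Introduction

We study the accuracy of the reduced optimization problems of Antil, Heinkenschloss, Hoppe and Sorensen [2] in terms of the threshold at which Hankel singular values are discarded. In [2] the optimization variables act on a small subdomain. The remaining unknowns form a linear system, which is replaced by its balanced truncation of order $n$. Under a convexity condition, the full and reduced optimal parameters satisfy

$$\|\theta_*-\widehat\theta_*\|\le c\,\tau,\qquad \tau=\sigma_{n+1}+\dots+\sigma_N. \tag{1}$$

Two features of (1) invite improvement. First, the algorithm selects $n$ by the size of $\sigma_{n+1}$, whereas $\tau$ can be close to $(N-n)\sigma_{n+1}$. This matters in domain decomposition, where every interface node adds an input and an output. Second, $c$ depends on the reduced state and adjoint, so (1) leaves open whether the coupled reduced system is stable.

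The sum $\tau$ comes from the bound of Enns [6] and Glover [9]. Such sums also appear in the extensions to nuclear Hankel operators [10] and to time limited Gramians [16], and in the optimization papers [1,8]. The bound is attained by symmetric systems with one input and one output [11], and by the larger class in [18]. The paper [17] gives sufficient conditions for the stability of coupled systems and bounds the coupled error by the subsystem errors. Unstable modes of other projection methods are studied in [5]. We know of no earlier estimate for general coercive systems that replaces $\tau$ by $\sigma_{n+1}$ at a logarithmic cost independent of all dimensions.

For a system with coercivity constant $\alpha$, condition number at most $K$ and zero initial data, we prove that truncation at the threshold $\sigma$ has an input-output error on $(0,T)$ of at most an absolute constant times

$$e_T=\sigma\sqrt{\ell\,\big(\ell+\log^+(\alpha T)\big)},\qquad \ell=\log K+\log\Big(3+\log\frac\beta\sigma\Big). \tag{2}$$

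The number $\beta$, defined in (5), is an elementary upper bound for $\sigma_1$. If the data are bounded and $e_T$ is small, (1) holds with $e_T$ in place of $\tau$ and with a constant that does not involve the reduced solution.

Our examples show that the joint dependence of (2) on $K$ and $T$ is optimal, and that the factor $\sqrt{\log T}$ does occur in the optimal parameters. They also show that no tolerance guarantees stability independently of the dimension. For bounded data, bounded $\ell$ and small $\sigma$, the largest possible growth rate of the coupled reduced system is $\exp(-\Theta(\sigma^{-2}))$. We do not show that the doubly logarithmic term in $\ell$ is necessary, and we do not optimize the absolute constants.

The upper bound rests on a matrix function whose variable is a Hankel singular value rather than a frequency. Truncation factors this function, and we estimate the factors by the maximum principle. We use realizations of self-adjoint Hankel operators as in [12], the cross Gramian equation [7], and a factorization of the type studied in [4]. An exchange of the roles of state matrix and Gramian also occurs in [14]. The examples are built from the Cauchy matrices of balanced canonical forms [13].

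Section 2 fixes the notation for balanced truncation. Section 3 proves the estimate (2), and Sect. 4 applies it to the optimization problem. The examples are in Sect. 5.

We write $\|\cdot\|$ for Euclidean norms, $L^2$ norms and the induced operator norms, and $\log^+=\max\{0,\log\}$. Unless stated otherwise, $c$ is a positive absolute constant that may change from line to line.

## 2 Balanced truncation model reduction

Consider the real system

$$My'+Ay=Bu,\qquad z=Cy,\qquad y(0)=0, \tag{3}$$

with $M$ symmetric positive definite. We assume that, for some $\alpha>0$ and $K\ge 1$,

$$v^TAv\ge\alpha\, v^TMv\quad\text{for all }v,\qquad \|M^{-1/2}AM^{-1/2}\|\le K\alpha. \tag{4}$$

The first condition is the coercivity assumption of [2], with the sign adapted to (3). We set

$$\beta=\frac{\|M^{-1/2}B\|\,\|CM^{-1/2}\|}{2\alpha}. \tag{5}$$

The transfer function is $G(s)=C(sM+A)^{-1}B$, and $\mathcal G_T$ is the map $u\mapsto z$ on $L^2(0,T)$.

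After the change of variables $y\mapsto M^{1/2}y$ we have $M=I$. The Hankel operator on $L^2(0,\infty)$ is then $\mathcal O\mathcal R$, where

$$(\mathcal Ox)(t)=Ce^{-tA}x,\qquad \mathcal Ru=\int_0^\infty e^{-tA}Bu(t)\,dt .$$

Since $\|e^{-tA}\|\le e^{-\alpha t}$, its singular values $\sigma_1\ge\sigma_2\ge\dots$ satisfy $\sigma_1\le\|\mathcal O\|\|\mathcal R\|\le\beta$.

The function $G$ has a minimal realization $C_b(s+A_b)^{-1}B_b$ with

$$A_b\Sigma+\Sigma A_b^T=B_bB_b^T,\qquad A_b^T\Sigma+\Sigma A_b=C_b^TC_b, \tag{6}$$

where $\Sigma$ is the diagonal matrix of the nonzero $\sigma_j$; see [3]. For $0<\sigma<\sigma_1$, *balanced truncation at the threshold $\sigma$* keeps the $n$ coordinates with $\sigma_j>\sigma$. In particular, $\sigma=\sigma_{n+1}$ is admissible whenever $\sigma_n>\sigma_{n+1}>0$. Hats denote reduced quantities, and all Gramians are exact. The bound of [6,9] is

$$\sup_{\operatorname{Re}s>0}\|G(s)-\widehat G(s)\|\le2\tau. \tag{7}$$

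## 3 Balanced truncation on a finite time interval

### 3.1 A factorization

We first treat the zero frequency error of a self-adjoint system at the threshold one. The general case will be reduced to this one. Let $\mathcal A,\mathcal C,H$ be complex matrices such that

$$H=H^*\text{ is invertible},\qquad \mathcal A+\mathcal A^*=\mathcal C^*\mathcal C>0,\qquad \mathcal AH=H\mathcal A^*. \tag{8}$$

Let $\Pi$ be the spectral projection of $H$ for the eigenvalues of modulus greater than one. The compression $\mathcal A_1$ of $\mathcal A$ to the range of $\Pi$ is invertible, and we extend $\mathcal A_1^{-1}$ by zero. Put $\mathcal B=H\mathcal C^*$ and

$$\begin{aligned}
V&=\mathcal A^{-1}\mathcal B=H\mathcal A^{-*}\mathcal C^*,\\
V_1&=\mathcal A_1^{-1}\mathcal B=H\mathcal A_1^{-*}\mathcal C^*,\\
R&=\mathcal B-\mathcal AV_1=H(\mathcal C^*-\mathcal A^*\mathcal A_1^{-*}\mathcal C^*).
\end{aligned} \tag{9}$$

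Then $\Pi V_1=V_1$ and $\Pi R=0$. The error to be estimated is the Hermitian matrix

$$E=\mathcal C(V-V_1)=\mathcal C\mathcal A^{-1}R .$$

We introduce the rational functions

$$\begin{aligned}
U(\zeta)&=I+\mathcal C(\zeta-H)^{-1}V,\\
U_1(\zeta)&=I+\mathcal C(\zeta-H)^{-1}V_1,\\
\Phi(\zeta)&=I-\mathcal C\mathcal A^{-1}(\zeta+H)^{-1}R .
\end{aligned}$$

The poles of $U_1$ are real and lie outside $[-1,1]$. Those of $\Phi$ lie in $[-1,1]$, and

$$\Phi(\zeta)=I-E/\zeta+O(\zeta^{-2})\qquad(\zeta\to\infty). \tag{10}$$

**Lemma 1** *The functions $U,U_1,\Phi$ are unitary on the imaginary axis. For nonreal $\zeta$,*

$$U_1=U\Phi,\qquad (\zeta+H)^{-1}\mathcal B\,U=\mathcal A(\zeta-H)^{-1}V. \tag{11}$$

*Proof* By (8),

$$\mathcal B\mathcal C=H\mathcal A+\mathcal AH=(\zeta+H)\mathcal A-\mathcal A(\zeta-H).$$

Hence, for every matrix $W$ of the same size as $V$,

$$(\zeta+H)^{-1}\mathcal B\,[I+\mathcal C(\zeta-H)^{-1}W]=(\zeta+H)^{-1}(\mathcal B-\mathcal AW)+\mathcal A(\zeta-H)^{-1}W. \tag{12}$$

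The choice $W=V$ gives the second identity in (11).

By (9), $U(-\bar\zeta)^*=I-\mathcal C\mathcal A^{-1}(\zeta+H)^{-1}\mathcal B$. Thus (12) implies

$$U(-\bar\zeta)^*\,[I+\mathcal C(\zeta-H)^{-1}W]=I-\mathcal C\mathcal A^{-1}(\zeta+H)^{-1}(\mathcal B-\mathcal AW).$$

For $W=V$ we get $U(-\bar\zeta)^*U(\zeta)=I$, so $U$ is unitary on the imaginary axis. For $W=V_1$ we get $U^{-1}U_1=\Phi$. The compressions of $\mathcal A,\mathcal C,H$ to the range of $\Pi$ again satisfy (8), and their function $U$ is $U_1$. Therefore $U_1$, and then $\Phi$, are also unitary on the imaginary axis. □

### 3.2 Error analysis

Let $D=\min\{1,|H|\}^{1/2}$, defined by the spectral theorem.

**Lemma 2** *Let (8) hold and let $1\le\lambda\le\nu$. If*

$$\|\mathcal AD\|\le e^\lambda,\qquad\|\mathcal A^{-1}D\|\le e^\lambda,\qquad\|\mathcal A_1^{-1}\|\le e^\nu,$$

*then $\|E\|\le c\sqrt{\lambda\nu}$.*

*Proof* We have $\mathcal C^*\mathcal C=\mathcal A+\mathcal A^*$ and $\mathcal A^{-*}\mathcal C^*\mathcal C\mathcal A^{-1}=\mathcal A^{-1}+\mathcal A^{-*}$. Since $\|D\|\le1$ and $D\Pi=\Pi$,

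$$\|\mathcal C\Pi\|^2\le\|\mathcal CD\|^2\le2e^\lambda,\qquad\|\mathcal C\mathcal A^{-1}D\|^2\le2e^\lambda. \tag{13}$$

*Step 1: coordinates.* Write $\zeta=\coth(w/2)$, where $w=t+i\varphi$, $t\ge0$ and $\varphi\in\mathbb R/2\pi\mathbb Z$. The circle $t=0$ corresponds to the imaginary axis together with $\infty$. The limit $t\to\infty$ corresponds to $\zeta\to1$. For real $\eta$ put

$$\rho_t(\eta)^2=(1-\eta)^2+e^{-2t}(1+\eta)^2 .$$

Then

$$|1-e^{-w}|^2\,|\zeta-\eta|^2=\rho_t(\eta)^2+2(1-\eta^2)e^{-t}\cos\varphi$$

and $2|1-\eta^2|e^{-t}\le\rho_t(\eta)^2$. Moreover $|1-e^{-w}|^2$ is at most $4$, and it is at least $1/2$ if $|\cos\varphi|\le1/2$. Consequently

$$|\zeta-\eta|\ge\rho_t(\eta)/3\quad\text{if }|\cos\varphi|\le\tfrac12\text{ or }(1-\eta^2)\cos\varphi\ge0, \tag{14a}$$

$$|\zeta-\eta|\le3\rho_t(\eta)\quad\text{if }|\cos\varphi|\le\tfrac12 . \tag{14b}$$

Since $\rho_t(\eta)\ge e^{-t}\max\{1,|\eta|\}$, we also have

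$$|\eta|/\rho_t(\pm\eta)\le e^t\min\{1,|\eta|\}. \tag{14c}$$

Cover the half cylinder by the two sets $S_\pm=\{t\ge0,\ \pm\cos\varphi\ge-1/2\}$. As functions of $w$, $\Phi$ is holomorphic near $S_+$ and $U_1$ is holomorphic near $S_-$. Fix a unit vector $v$, put $a_+=\Phi v$ and $a_-=U_1v$, and define

$$\begin{aligned}
F_+&=1+\|a_+\|^2+\|\rho_t(H)^{-1}Va_+\|^2&&\text{on }S_+,\\
F_-&=1+\|a_-\|^2+\|\rho_t(-H)^{-1}\mathcal Ba_-\|^2&&\text{on }S_-.
\end{aligned}$$

*Step 2: size.* By (9), (13) and (14c),

$$F_\pm\le1+(1+2e^{2t+\lambda})\|a_\pm\|^2 .$$

On $S_-$, (14a) and (14c) give $\|(\zeta-H)^{-1}H\Pi\|\le3e^t$. On $S_+$ they give $(\zeta+H)^{-1}H(I-\Pi)=DWD$ for a matrix $W$ with $\|W\|\le3e^t$. Using (9) and (13) again, we obtain

$$\|U_1\|\le1+6e^{t+\lambda+\nu}\ \text{ on }S_-,\qquad\|\Phi\|\le1+6e^{t+\lambda}(1+e^{\lambda+\nu})\ \text{ on }S_+ .$$

For $t=0$, Lemma 1 gives $\|a_\pm\|=1$. Hence

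$$\log F_\pm\le c\lambda\quad(t=0),\qquad\log F_\pm\le c(t+\nu)\quad(t\ge0). \tag{15}$$

*Step 3: comparison.* On $S_+\cap S_-$ the number $\zeta$ is nonreal. Put

$$x_+=(\zeta-H)^{-1}Va_+,\qquad x_-=(\zeta+H)^{-1}\mathcal Ba_- .$$

By (14a) and (14b), $F_\pm$ agrees with $1+\|a_\pm\|^2+\|x_\pm\|^2$ up to a factor $9$. By (11),

$$x_-=\mathcal Ax_+,\qquad a_--a_+=\mathcal Cx_+=\mathcal C\mathcal A^{-1}x_- . \tag{16}$$

Split $x_\pm$ along the eigenvalues $\eta$ of $H$. Where $|\eta|\ge1/2$, the matrix $D^{-1}$ has norm at most $\sqrt2$. Where $|\eta|<1/2$, we have $D^{-1}|H|=D$ and $|\zeta\mp\eta|\ge1/6$. The representations $V=H\mathcal A^{-*}\mathcal C^*$ and $\mathcal B=H\mathcal C^*$, together with (13), therefore give

$$\|D^{-1}x_\pm\|\le\sqrt2\,\|x_\pm\|+6\sqrt{2e^\lambda}\,\|a_\pm\| .$$

Insert $x_\pm=D(D^{-1}x_\pm)$ into (16), and use (13) and the hypotheses. This yields $F_\mp\le ce^{3\lambda}F_\pm$. Thus, with an absolute constant $c_1$,

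$$|\log F_+-\log F_-|\le c_1\lambda\quad\text{on }S_+\cap S_- . \tag{17}$$

The weights $\rho_t$ were introduced to make this bound independent of $t$.

*Step 4: gluing.* Direct differentiation gives $\partial_t^2\log\rho_t(\eta)^2\le1$. In an eigenbasis of $H$, the function $e^{t^2/2}F_\pm$ is therefore a finite sum of terms $e^{k(t)}|f(w)|^2$ with $k$ convex and $f$ holomorphic. Each term has a subharmonic logarithm, and hence so does the sum [15]. With $m=2c_1\lambda$, the functions

$$\Psi_\pm=\log F_\pm\pm m\cos\varphi+(1+m)t^2/2$$

are subharmonic in the interior of $S_\pm$, because the Laplacian of $\pm\cos\varphi+t^2/2$ is nonnegative.

By (17), $\Psi_+\ge\Psi_-$ where $1/4\le\cos\varphi\le1/2$, and $\Psi_-\ge\Psi_+$ where $-1/2\le\cos\varphi\le-1/4$. Let $\Psi$ be the maximum of those $\Psi_\pm$ that are defined at a given point. Then $\Psi$ is continuous on the half cylinder and subharmonic in its interior.

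Take $t_0=\sqrt{\nu/\lambda}\ge1$. By (15), $\Psi\le c\lambda$ for $t=0$ and $\Psi\le c\nu$ for $t=t_0$. The maximum principle gives $\Psi\le c\lambda+c\nu t/t_0$ in between. In particular,

$$\log\|\Phi v\|\le c\sqrt{\lambda\nu}\qquad\text{for }|w|\le1,\ \operatorname{Re}w\ge0 .$$

*Step 5: differentiation.* The subharmonic function $\log\|\Phi v\|$ vanishes on the diameter of this half disc. The harmonic measure of the semicircle at a point $t\in(0,1)$ is $(4/\pi)\arctan t$. Hence $\log\|\Phi v\|\le ct\sqrt{\lambda\nu}$ at $w=t$. On the other hand, (10) gives

$$\log\|\Phi v\|=-\tfrac t2\,v^*Ev+O(t^2).$$

Letting $t\to0$ shows that $-v^*Ev\le c\sqrt{\lambda\nu}$. Replacing $H$ by $-H$ preserves the hypotheses and changes the sign of $E$. Since $E$ is Hermitian, the assertion follows. □

**Theorem 1** *Let (4) hold, let $0<\sigma<\sigma_1$, and let $\ell$ and $e_T$ be given by (2). The balanced truncation of (3) at the threshold $\sigma$ satisfies*

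$$\|G(s)-\widehat G(s)\|\le c\,\sigma\sqrt{\ell\Big(\ell+\log^+\frac{\alpha}{\operatorname{Re}s}\Big)}\qquad(\operatorname{Re}s>0) \tag{18}$$

*and*

$$\|\mathcal G_T-\widehat{\mathcal G}_T\|\le c\,e_T\qquad(T>0). \tag{19}$$

*Proof* By scaling the state, the time and the input, we may assume $M=I$, $\alpha=1$ and $\sigma=1$. Put $\Lambda=e^\ell=K(3+\log\beta)\ge3$ and $\delta=\operatorname{Re}s$.

From the realization (6) define

$$A_o=\Sigma^{1/2}A_b\Sigma^{-1/2},\quad C_o=C_b\Sigma^{-1/2},\quad A_c=\Sigma^{1/2}A_b^T\Sigma^{-1/2},\quad C_c=B_b^T\Sigma^{-1/2}.$$

Then $A_o+A_o^T=C_o^TC_o$, $A_c+A_c^T=C_c^TC_c$ and $A_o\Sigma=\Sigma A_c^T$. Therefore (8) holds for

$$\mathcal A=\frac{\operatorname{diag}(A_o+s,\;A_c+\bar s)}{|K+s|},\qquad
\mathcal C=\frac1{|K+s|^{1/2}}\begin{pmatrix}\operatorname{diag}(C_o,C_c)\\ \sqrt{2\delta}\,I\end{pmatrix},\qquad
H=\begin{pmatrix}0&\Sigma\\ \Sigma&0\end{pmatrix}.$$

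We have $|H|=\operatorname{diag}(\Sigma,\Sigma)$ and $C_o(A_o+s)^{-1}\Sigma C_c^T=G(s)$. Hence $G(s)-\widehat G(s)$ is a block of $E$. It remains to verify the hypotheses of Lemma 2.

Let $f(x)=(K-x)/(K+x)$. In the original coordinates, (4) gives

$$\|(K-A)x\|^2\le\|(K+A)x\|^2-4K\|x\|^2\le(1-K^{-1})\|(K+A)x\|^2 .$$

Thus $\|f(A)\|\le e^{-1/(2K)}$. Since $f(A)=2K\int_0^\infty e^{-t(K+A)}dt-I$, the operator $\mathcal Of(A)^j\mathcal R$ depends only on the impulse response. Put $Z=f(A_o)$. Evaluating the norm of this operator in the balanced and in the original coordinates gives

$$\|Z^j\Sigma\|=\|\Sigma^{1/2}f(A_b)^j\Sigma^{1/2}\|\le\beta e^{-j/(2K)} .$$

The matrix $Z$ is a contraction because $A_o+A_o^T\ge0$. Its spectral radius is less than one because the eigenvalues of $A_o$ are eigenvalues of $A$. For $D_0=\min\{1,\Sigma\}^{1/2}$ we have

$$\|Z^jD_0\|^2\le\|Z^j\Sigma(Z^T)^j\|\le\|Z^j\Sigma\|.$$

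Therefore

$$\sum_{j\ge0}\|Z^jD_0\|\le\sum_{j\ge0}\min\{1,\sqrt\beta\,e^{-j/(4K)}\}\le1+2K\log\beta+4K\le2\Lambda .$$

With $\omega=f(s)$ we have $|\omega|\le1$ and

$$\frac{A_o+s}{K+s}=(I-\omega Z)(I+Z)^{-1}.$$

Expand $(I+Z)^{-1}$, respectively $(I-\omega Z)^{-1}$, in a geometric series. The same argument applies to $A_c$, since $f(A_c)^j\Sigma=(Z^j\Sigma)^T$. We obtain

$$\|\mathcal A^{\pm1}D\|\le4\Lambda .$$

For $s=0$, the same expansion shows that the leading $n\times n$ blocks of $A_o$ and $A_c$ have norm at most $4K\Lambda$. If $|s|\ge8K\Lambda$, it follows that $\|\mathcal A_1^{-1}\|\le2|K+s|/|s|\le3$. Otherwise we use $\mathcal A+\mathcal A^*\ge2\delta|K+s|^{-1}I$ to get

$$\|\mathcal A_1^{-1}\|\le|K+s|/\delta\le9\Lambda^2/\delta .$$

Lemma 2 with $\lambda=4\ell$ and $\nu=4\ell+\log^+(1/\delta)$ proves (18).

Finally, extend an input on $(0,T)$ by zero, and multiply input and output by $e^{-t/T}$. Plancherel's theorem gives

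$$\|\mathcal G_T-\widehat{\mathcal G}_T\|\le e\sup_{\operatorname{Re}s=1/T}\|G(s)-\widehat G(s)\|,$$

which proves (19). □

The linear quadratic problem of [2, Sect. 3] is to minimize $J(u)=\frac12\|\mathcal Fu-d\|^2$, where $\mathcal F$ is $\mathcal G_T$ plus a constant feedthrough matrix. The reduced problem uses $\widehat{\mathcal G}_T$ with the same feedthrough.

**Corollary 1** *In the setting of Theorem 1, let $\mathcal F^*\mathcal F\ge\kappa I$ with $\kappa>0$. Let $u_*$ and $\widehat u_*$ solve the full and the reduced problem, and put $\widehat z_*=\widehat{\mathcal F}\widehat u_*-d$. Then*

$$\|u_*-\widehat u_*\|\le c\,\kappa^{-1}\big(\|\mathcal F\|\|\widehat u_*\|+\|\widehat z_*\|\big)e_T .$$

*Proof* Since $\widehat{\mathcal F}^*\widehat z_*=0$, we have

$$\mathcal F^*\mathcal F(\widehat u_*-u_*)=\mathcal F^*(\mathcal F-\widehat{\mathcal F})\widehat u_*+(\mathcal F-\widehat{\mathcal F})^*\widehat z_* .$$

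Now apply (19). □

*Remark 1* (i) If $\alpha T\ge2\log(4\beta/\sigma_{n+1})$, no linear system of order $n$ approximates $\mathcal G_T$ with an error below $\sigma_{n+1}/2$. Indeed, consider the block of $\mathcal G_T$ that maps inputs on $(0,T/2)$ to outputs on $(T/2,T)$. After a shift and a reflection of time, it differs from the Hankel operator by at most $2\beta e^{-\alpha T/2}$. For a system of order $n$ this block has rank at most $n$. On such intervals, balanced truncation is therefore optimal up to a constant times the square root in (2).

(ii) If $K$, $\beta/\sigma$ and $\alpha T$ are bounded by powers of the number $N$ of finite element unknowns, then $e_T=O(\sigma\log N)$, regardless of the size of the interface.

## 4 The optimization problem

### 4.1 Domain decomposition

Let $y_1$ contain the interior unknowns of the fixed subdomain, and let $y_2$ contain all other unknowns, including those on the interface. As in [2], the mass matrix does not couple these groups. The problem is to minimize

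$$J(\theta)=\int_0^T\tfrac12\|C_1y_1-d\|^2+\psi(y_2,t,\theta)\,dt \tag{20a}$$

over a closed convex set $\Theta$, subject to

$$M_1y_1'+A_{11}y_1+A_{12}y_2=B_1u_1, \tag{20b}$$

$$M_2(\theta)y_2'+A_{21}y_1+A_{22}(\theta)y_2=B_2(\theta)u_2, \tag{20c}$$

with zero initial values. We write $\mathbf M$ and $\mathbf A$ for the full mass and stiffness matrices. We assume that $\mathbf M$ is symmetric positive definite and that $v^T\mathbf Av\ge\alpha v^T\mathbf Mv$ for all $v$ and all $\theta\in\Theta$.

The method of [2] truncates the system (3) with

$$M=M_1,\qquad A=A_{11},\qquad B=(B_1,\,-A_{12}),\qquad C=\begin{pmatrix}C_1\\-A_{21}\end{pmatrix}.$$

The numbers $\ell$ and $e_T$ below refer to this subsystem. We denote the blocks of its input-output map by $\mathcal G_{ij}$, $i,j=1,2$, and those of its transfer function by $G_{ij}$. Replacing them by their reduced versions defines the reduced state equation and $\widehat J$.

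### 4.2 Error analysis

Let the matrices and $\psi$ be continuously differentiable. We say that the *data are bounded by* $\gamma\ge1$ if the following hold for all $\theta\in\Theta$.

- The number $\alpha^{-1}$ and the norms of $\mathbf M^{\pm1}$, $\mathbf A$, $B_1$, $B_2$, $C_1$, $D_\theta M_2$, $D_\theta A_{22}$ and $D_\theta B_2$ are at most $\gamma$.
- The $L^2$ norms of $u_1$, $u_2$, $d$ and $\nabla_y\psi(0,\cdot,\theta)$ are at most $\gamma$.
- As functions of $y$, $\nabla_y\psi$ has Lipschitz constant $\gamma$, and $\nabla_\theta\psi$ has a Lipschitz constant $L(t)$ with $\|L\|_{L^2}\le\gamma$.

**Theorem 2** *Let the data be bounded by $\gamma$. There is a constant $c_\gamma$, depending only on $\gamma$, with the following properties.*

*(i) If $c_\gamma e_T\le1$, then $\|\nabla J(\theta)-\nabla\widehat J(\theta)\|\le c_\gamma e_T$ on $\Theta$. Suppose in addition that minimizers $\theta_*$ of $J$ and $\widehat\theta_*$ of $\widehat J$ satisfy*

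$$(\nabla J(\widehat\theta_*)-\nabla J(\theta_*))^T(\widehat\theta_*-\theta_*)\ge\kappa\|\widehat\theta_*-\theta_*\|^2 \tag{21}$$

*with $\kappa>0$. Then*

$$\|\theta_*-\widehat\theta_*\|\le c_\gamma\kappa^{-1}e_T .$$

*(ii) If $c_\gamma\sigma\ell\le1$, every nonzero solution $e^{st}\widehat y$ of the homogeneous reduced state equation satisfies*

$$\operatorname{Re}s\le\alpha\exp\Big(-\frac1{c_\gamma\ell\sigma^2}\Big).$$

*Proof* In this proof $c$ depends only on $\gamma$.

(i) Elimination of $y_1$ gives

$$\mathcal Sy_2=B_2u_2+\mathcal G_{21}u_1,\qquad z:=C_1y_1=\mathcal G_{11}u_1+\mathcal G_{12}y_2 .$$

Here $\mathcal S=M_2\frac d{dt}+A_{22}-\mathcal G_{22}$ maps $\{y\in H^1(0,T):y(0)=0\}$ to $L^2$. The equation $\mathcal Sy_2=f$ is the full state equation with right hand side $(0,f)$. Testing with the state gives $\|(y_1,y_2)\|\le\gamma^2\|f\|$, and (20c) then bounds $y_2'$. Hence $\|\mathcal S^{-1}\|_{L^2\to H^1}\le c$. The same energy estimate gives $\|\mathcal G_T\|\le c$.

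By (19) and a Neumann series, $\|\widehat{\mathcal S}^{-1}-\mathcal S^{-1}\|_{L^2\to H^1}\le ce_T$ once $e_T$ is small enough. If a dot denotes the derivative with respect to $\theta$ in a unit direction, then

$$\dot y_2=\mathcal S^{-1}(\dot B_2u_2-\dot M_2y_2'-\dot A_{22}y_2),$$

$$\dot J=\langle z-d,\mathcal G_{12}\dot y_2\rangle+\langle\nabla_y\psi(y_2,\cdot,\theta),\dot y_2\rangle+\int_0^T\dot\psi(y_2,t,\theta)\,dt,$$

where $\dot\psi$ is the partial derivative. The reduced quantities obey the same formulas. Thus $y_2$ and $\dot y_2$ in $H^1$, and $z$ in $L^2$, have norm at most $c$ and differ from their reduced versions by at most $ce_T$. The assumptions on $\psi$ now give $|\dot J-\dot{\widehat J}|\le ce_T$.

As in [2, (34)–(37)], the two first order optimality conditions and (21) imply

$$\kappa\|\theta_*-\widehat\theta_*\|\le\|\nabla J(\widehat\theta_*)-\nabla\widehat J(\widehat\theta_*)\|.$$

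(ii) We may assume $\operatorname{Re}s>0$. By (6), $s+\widehat A$ is invertible. Hence the second component $y_2$ of $\widehat y$ is nonzero and satisfies $(sM_2+A_{22}-\widehat G_{22}(s))y_2=0$. For $y=(-(sM_1+A_{11})^{-1}A_{12}y_2,\;y_2)$ we obtain

$$\gamma^{-2}\|y_2\|^2\le\operatorname{Re}\,y^*(s\mathbf M+\mathbf A)y=\operatorname{Re}\,y_2^*\big(\widehat G_{22}(s)-G_{22}(s)\big)y_2 . \tag{22}$$

By (18),

$$\ell^2+\ell\log^+(\alpha/\operatorname{Re}s)\ge(c\sigma)^{-2}.$$

If $c\sigma\ell\le1/2$, the first term is at most a quarter of the right hand side. This proves the assertion. □

## 5 Examples

### 5.1 A system with singular values on both sides of the threshold

Fix $h>0$ and an integer $n\ge1$. For $i,j=1,\dots,n$ let

$$b_j=e^{-hj},\qquad\delta_j=\tfrac12b_j^2,\qquad X_{ij}=\frac{2b_ib_j}{2+\delta_i+\delta_j},\qquad Y_{ij}=\frac{b_ib_j}{\delta_i+\delta_j}=\frac1{\cosh (h(i-j))} .$$

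With $\Delta=\operatorname{diag}(\delta_j)$ we have

$$X(I+\Delta)+(I+\Delta)X=2bb^T,\qquad Y\Delta+\Delta Y=bb^T. \tag{23}$$

Put $p_2=-Y^{-1}Xb$, and choose $q$ and $\mu$ such that

$$q\ge\|Y^{-1}\|,\qquad\mu\ge4(\|X\|+\|Y\|),\qquad\mu\ge\|b\|^2+(\|b\|+\|p_2\|)^2. \tag{24}$$

By Lemma 4 in the Appendix, both of the following choices are admissible for every $n$:

$$h\le1,\ \ q=e^{5/h},\ \ \mu=q^6;\qquad\qquad h=3,\ \ q=\tfrac43,\ \ \mu=6. \tag{25}$$

In the first case $\|b\|^2$, $\|X\|$ and $\|Y^{\pm1}\|$ are at most $q$. In the second case $\|X\|\le\|b\|^2\le1/400$ and $\|Y-I\|\le1/4$.

Define

$$A_0=\begin{pmatrix}X&Y\\-Y&\mu I\end{pmatrix},\qquad M_0=I-\frac2\mu\begin{pmatrix}X&Y\\Y&0\end{pmatrix},\qquad\Sigma_0=\begin{pmatrix}I+\Delta&0\\0&I-\Delta\end{pmatrix}.$$

Let $p=(b,p_2)$ and $a=M_0p=(b,\;p_2-2Yb/\mu)$. By (23), the matrices $A_0\Sigma_0+\Sigma_0A_0^T$ and $A_0^T\Sigma_0+\Sigma_0A_0$ are

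$$\begin{pmatrix}2bb^T&\mp bb^T\\ \mp bb^T&2\mu(I-\Delta)\end{pmatrix}\ \ge\ \begin{pmatrix}bb^T&0\\0&(\mu-\|b\|^2)I\end{pmatrix}.$$

By (24), the right hand side dominates both $\frac12pp^T$ and $\frac12aa^T$. We can therefore set

$$B_0=\big(A_0\Sigma_0+\Sigma_0A_0^T-\tfrac12pp^T\big)^{1/2},\qquad C_0=\big(A_0^T\Sigma_0+\Sigma_0A_0-\tfrac12aa^T\big)^{1/2}.$$

For $r,\sigma>0$, consider (3) with

$$M=M_0,\quad A=rM_0A_0,\quad B=\sqrt{r\sigma}\,\big(M_0B_0,\ a/\sqrt2\big),\quad C=\sqrt{r\sigma}\begin{pmatrix}C_0\\a^T/\sqrt2\end{pmatrix}. \tag{26}$$

Let $g$ be the transfer function from the last input to the last output. Let $\widehat g$ be the corresponding entry after truncation at the threshold $\sigma$.

**Lemma 3** *(i) The matrices $M$ and $A$ in (26) are symmetric, and $\|M-I\|\le1/2$. The eigenvalues of $M^{-1}A$ lie in $[r/(q^2\mu),\,r\mu]$, and $\|M^{-1/2}B\|\|CM^{-1/2}\|\le7r\mu\sigma$.*

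*(ii) The Hankel singular values are the $2n$ distinct numbers $\sigma(1\pm\delta_j)$, and*

$$\widehat g(s)=\tfrac12r\sigma\,b^T(s+rX)^{-1}b .$$

*(iii) The impulse responses of $g$ and $\widehat g$ are nonnegative, and*

$$g(0)\le2\sigma\log(9q^2\mu^2),\qquad\widehat g(0)\ge\frac{\sigma n}2,\qquad|\widehat g\,'(0)|\le\frac{\|X^{-1}\|}{r}\,\widehat g(0).$$

*Proof* (i) With $S=\operatorname{diag}(I,-I)$, the matrix $SA_0$ is symmetric and $M_0=S(I-2A_0/\mu)$. Hence $M_0A_0=SA_0-(2/\mu)A_0^TSA_0$ is symmetric. The bound for $M_0-I$ follows from (24).

The eigenvalues of $A_0$ are therefore real. They lie in $(0,\mu]$ because the symmetric part of $A_0$ is $\operatorname{diag}(X,\mu I)$. An eigenvalue $\lambda<\mu$ is also an eigenvalue of $X+Y^2/(\mu-\lambda)$, so $\lambda\ge1/(q^2\mu)$. The last bound follows from $2\|A_0\|\|\Sigma_0\|\le4\mu$ and $\|M_0^{1/2}\|\|M_0^{-1/2}\|\le\sqrt3$.

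(ii) The realization $(rA_0,\,M_0^{-1}B,\,C)$ satisfies (6) with $\Sigma=\sigma\Sigma_0$. Truncation keeps its first block.

(iii) We have $g(s)=\frac12r\sigma\,a^T(sM+A)^{-1}a$. Thus both $g$ and $\widehat g$ have the form $\sum_iw_i/(s+\lambda_i)$ with $w_i\ge0$ and $\lambda_i>0$. This gives the nonnegativity and the bound for $\widehat g\,'(0)$. Multiplying the first equation in (23) by $X^{-1}$ and taking traces gives

$$b^TX^{-1}b=\operatorname{tr}(I+\Delta)\ge n .$$

For $s>0$, the number $-g'(s)$ is the quadratic form of the Hankel operator of $g$ at the function $e^{-st}$. Hence $-g'(s)\le\sigma_1/(2s)\le\sigma/s$. If $[\lambda_-,\lambda_+]$ is the interval in (i), then

$$\tfrac12g(0)\le g(\lambda_-/3)-g(3\lambda_+)\le\sigma\log(9\lambda_+/\lambda_-).\qquad\square$$

In the full system the retained states are damped through their coupling $Y$ to the discarded states. Truncation removes this coupling and leaves the nearly singular matrix $X$.

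To pass to a finite interval, we use the constant input $u=T^{-1/2}$, which has norm one. If $k\ge0$ is an exponentially decaying impulse response with transfer function $\tilde k$, then $\langle k*u,u\rangle=\int_0^Tk(t)(1-t/T)\,dt$. Hence

$$\tilde k(0)-|\tilde k'(0)|/T\le\langle k*u,u\rangle\le\tilde k(0). \tag{27}$$

### 5.2 Sharpness of the input-output estimate

**Theorem 3** *There is an absolute constant $c$ with the following property. For all $K\ge c$, $T\ge1$ and $\sigma>0$ there is a system (3) with symmetric $M$ and $A$ that satisfies (4) with $\alpha=1$, has $\beta\le4K\sigma$, and whose truncation at the threshold $\sigma$ obeys*

$$\|\mathcal G_T-\widehat{\mathcal G}_T\|\ge c^{-1}\sigma\sqrt{\log K\,\log(KT)} .$$

*For these systems both sides of (19) are of the same order.*

*Proof* Let $c_0\ge140$ be a constant to be fixed below, and let $K\ge e^{c_0}$. Use the first choice in (25) with

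$$h=\frac{c_0}{\log K},\qquad r=\frac K\mu,\qquad n=\Big\lfloor\sqrt{\frac{\log(KT)}{24h}}\Big\rfloor\ge1 .$$

Then $q^2\mu^2=e^{70/h}\le\sqrt K$. Lemma 3(i) gives (4) with $\alpha=1$, and $\beta\le4K\sigma$. In particular, $\ell$ is of order $\log K$.

By Lemma 4,

$$\|X^{-1}\|\le\exp(6hn^2+7/h)\le\sqrt{KT}\le rT/2 .$$

Put $Q=\sqrt{\log K\log(KT)}$, so that $1\le1/h\le Q/c_0$ and $n\ge Q/\sqrt{24c_0}-1$. Lemma 3(iii) and (27) give

$$\|\mathcal G_T-\widehat{\mathcal G}_T\|\ge\sigma\Big(\frac n4-2\log9-\frac{140}h\Big)\ge\sigma Q\Big(\frac1{20\sqrt{c_0}}-\frac{145}{c_0}\Big).$$

The last bracket is positive if $c_0$ is large enough. □

### 5.3 An unstable reduced optimization problem

Let $0<\sigma\le1/2$. We use the second choice in (25) and $r=64/3$, so that the eigenvalues of $rA_0$ lie in $[2,128]$. We connect the last input and output of (26) to a single interface unknown $y_2$, and we add one decoupled state $x_0$:

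$$\begin{aligned}
x_0'+2x_0&=2u_0,\\
M_0x'+rM_0A_0x-\sqrt{r\sigma/2}\;a\,y_2&=\sqrt{r\sigma}\,M_0B_0u,\\
y_2'+y_2-\sqrt{r\sigma/2}\;a^Tx&=\theta u_2 .
\end{aligned} \tag{28}$$

Here $y_1=(x_0,x)$ and $C_1y_1=(2x_0,\sqrt{r\sigma}\,C_0x)$. We take $u_0=0$, $u=0$, $u_2=T^{-1/2}$, $\Theta=[0,2]$ and

$$J(\theta)=\tfrac12\int_0^T\|C_1y_1\|^2+(y_2-u_2)^2\,dt. \tag{29}$$

Thus $\theta$ is the strength of a source that should hold the interface at a prescribed value.

The matrices $\mathbf M$ and $\mathbf A$ are symmetric. Since $\|a\|^2\le3/400$, the coupling satisfies $\sqrt{r\sigma/2}\,\|M_0^{-1/2}a\|\le2/5$. Hence the eigenvalues of $\mathbf M^{-1}\mathbf A$ lie in $[1/2,129]$. The data are bounded by an absolute constant, uniformly in $n$, $\sigma$ and $T$.

The state $x_0$ contributes the Hankel singular value $\sigma_1=1$. The rule of [2] discards the singular values below a prescribed tolerance times $\sigma_1$. With the tolerance $\sigma$, it therefore selects exactly the truncation at the threshold $\sigma$.

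**Theorem 4** *Let (28), (29) be reduced with the tolerance $\sigma\in(0,1/2]$. For $T\ge2$, condition (21) holds with $\kappa=1/4$. There is an absolute constant $c$ such that the following hold.*

*(i) If $n=\lceil8/\sigma\rceil$, the homogeneous reduced state equation has a nonzero solution $e^{st}\widehat y$ with real $s\ge\exp(-c/\sigma^2)$. As $T\to\infty$, the error $|J'(1)-\widehat J'(1)|$ grows exponentially and $\widehat\theta_*\to0$, while $\theta_*$ stays bounded away from zero.*

*(ii) If $\sigma\le1/c$, $T\ge c/\sigma$ and $n=\lfloor\sqrt{(\log T)/21}\rfloor$, then*

$$|\theta_*-\widehat\theta_*|\ge c^{-1}\min\{1,\ \sigma\sqrt{\log T}\} .$$

*Proof* Let $y_2$ and $z=C_1y_1$ now denote the responses for $\theta=1$. The transfer function from $u_2$ to $y_2$ is

$$\frac1{s+1-g(s)}=\sum_{j\ge0}\frac{g(s)^j}{(s+1)^{j+1}} \tag{30}$$

for large $\operatorname{Re}s$. The corresponding series of impulse responses converges on bounded intervals and has nonnegative terms. The same holds with $\widehat g$.

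Put $P=\langle y_2,u_2\rangle$ and $\widehat P=\langle\widehat y_2,u_2\rangle$. The term $j=0$ and (27) give $P,\widehat P\ge1-1/T\ge1/2$. Hence $J''\ge\|y_2\|^2\ge P^2\ge1/4$, and

$$\theta_*=\frac P{\|y_2\|^2+\|z\|^2}\le\frac1P,\qquad\widehat\theta_*=\frac{\widehat P}{\|\widehat y_2\|^2+\|\widehat z\|^2}\le\frac1{\widehat P}. \tag{31}$$

Both numbers belong to $\Theta$. Lemma 4 with $h=3$ gives $\|X^{-1}\|\le e^{21n^2}$.

(i) Here $\widehat g(0)\ge4$. At $s_0=e^{-21n^2}$ we have

$$\widehat g(s_0)\ge\widehat g(0)/2\ge2>s_0+1 .$$

Since $\widehat g$ is decreasing, the equation $\widehat g(s)=s+1$ has a root $s>s_0$. As $n\le9/\sigma$, this gives the asserted solution.

The homogeneous reduced equation for $(\widehat x,\widehat y_2)$ has a symmetric matrix. Its impulse response from $u_2$ to $\widehat y_2$ is therefore a sum of real exponentials with nonnegative coefficients. The coefficient of $e^{st}$ is positive, because $s$ is a pole of $(s+1-\widehat g(s))^{-1}$. Thus $\widehat P$ grows exponentially with $T$. By (31), $\widehat\theta_*\to0$, and we have $\widehat J'(1)\ge\widehat P^2-\widehat P$.

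For the full problem, the energy estimate bounds $\|y_2\|$ and $\|z\|$ independently of $T$. Hence $J'(1)$ is bounded, and (31) bounds $\theta_*$ away from zero.

(ii) By Lemma 3, $g(0)\le13\sigma$, and the input-output map of (26) has norm $O(\sigma)$. For $\sigma\le1/26$ it follows that $\|y_2\|\le(1-13\sigma)^{-1}$ and $\|z\|=O(\sigma)$. Since $1/T\le\sigma$, (31) gives $\theta_*\ge1-c_2\sigma$ with an absolute constant $c_2$.

Our choice of $n$ ensures $\|X^{-1}\|\le T$. Apply (27) to the terms $j=0$ and $j=1$ of the reduced version of (30). This gives

$$\widehat P\ge1-\frac1T+\widehat g(0)\Big(1-\frac2T-\frac1r\Big)\ge1+\sigma\Big(\frac n4-1\Big).$$

For $x\ge0$ we have $1-1/(1+x)\ge\frac12\min\{1,x\}$. Therefore, for $n\ge4$,

$$\theta_*-\widehat\theta_*\ge\tfrac12\min\{1,\ \sigma(n/4-1)\}-c_2\sigma .$$

If $c$ is large, then $n$ is large and $\sigma$ is small, and the last term can be absorbed. □

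*Remark 2* (i) The state $x_0$ only serves to make $\sigma$ a relative tolerance. Deleting it changes neither $J$ nor $\widehat J$, and $\ell$ is then bounded by an absolute constant. Theorem 4 thus matches both the factor $\sqrt{\log T}$ in Theorem 2(i) and the exponent $\sigma^{-2}$ in Theorem 2(ii).

(ii) The unstable example has $O(1/\sigma)$ states. This order is necessary for bounded data, since (7) and (22) show that a growing mode requires $2N\sigma\ge\gamma^{-2}$. The example does not contradict (1), because its tail sum $\tau$ is of order one. It shows that the solution dependent constant in [2, Theorem 2] can be forced to grow exponentially with $T$.

(iii) The examples are constructed at the level of the semidiscrete problem. They use many interior source and observation channels, and their Hankel singular values cluster at the threshold. We do not claim that this behavior occurs in the particular applications computed in [2].

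## 6 Conclusions

For coercive systems with zero initial data, the sum of the neglected Hankel singular values in the estimates of [2] can be replaced by the truncation threshold times a logarithmic factor that does not depend on any dimension. The dependence of this factor on the condition number and on the length of the time interval is optimal in the input-output estimate. Its growth like $\sqrt{\log T}$ is also optimal for the parameters of the optimization problem.

No tolerance makes the coupled reduced system stable in every dimension, even for symmetric and uniformly well conditioned matrices. For bounded data and small thresholds, however, any instability is extremely slow. The necessity of the term $\log(3+\log(\beta/\sigma))$ in (2) remains open.

## Appendix

**Lemma 4** *For all $h>0$ and $n\ge1$, the quantities of Sect. 5.1 satisfy*

$$\|b\|^2\le\frac1{e^{2h}-1},\qquad0<X\le\|b\|^2I,\qquad\|X^{-1}\|\le\exp(6hn^2+7/h),$$

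$$\|Y-I\|\le\frac4{e^h-1},\qquad Y\ge\frac\pi h\,e^{-5/h}I .$$

*Proof* The bounds for $b$ and $Y-I$ follow by summing geometric series, using $1/\cosh x\le2e^{-x}$.

The matrix $Y$ is a section of a Toeplitz matrix. By Poisson summation its symbol is

$$\sum_{k\in\mathbb Z}\frac{e^{ik\varphi}}{\cosh (hk)}=\frac\pi h\sum_{k\in\mathbb Z}\frac1{\cosh\big(\pi(\varphi+2\pi k)/(2h)\big)} .$$

For $|\varphi|\le\pi$, the term $k=0$ on the right is at least $(\pi/h)e^{-\pi^2/(2h)}$. This proves the lower bound for $Y$.

Up to a positive diagonal scaling, $X$ is the Cauchy matrix $(1/(x_i+x_j))$ with the distinct nodes $x_j=1+\delta_j$. Hence $X$ is positive definite, and $\|X\|\le\operatorname{tr}X\le\|b\|^2$. Cauchy's determinant formula gives

$$(X^{-1})_{jj}=\frac{x_j}{b_j^2}\prod_{i\ne j}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2 .$$

We have $x_i+x_j\le3$ and

$$|x_i-x_j|=(\delta_i+\delta_j)\tanh(h|i-j|)\ge e^{-2hn}\tanh(h|i-j|).$$

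Moreover,

$$\sum_{k\ge1}\log\coth(hk)\le\frac1h\int_0^\infty\log\coth x\,dx=\frac{\pi^2}{8h}.$$

Therefore

$$\operatorname{tr}X^{-1}\le\tfrac32n\,e^{2hn}\,(3e^{2hn})^{2(n-1)}\,e^{\pi^2/(2h)}\le\exp(4hn^2+4n+5/h).$$

The inequality $4n\le2hn^2+2/h$ completes the proof. □
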